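\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Rw}{\overline{\mathcal R}{}^{+}}
\newcommand{\Vw}{\overline{\mathcal V}}
\newcommand{\var}{\mathrm{var}}

\title{Minimax Rectified Regret for Non-stationary\\ Continuum-armed Bandit with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the guarantees of Guo, Zhu and Liu for stochastic continuum-armed bandit with constraints (SCBwC) can be improved when the reward and the constraint drift. Under an RKHS variation budget $P$, they bound the regret and the cumulative violation by $O(\gamma_T^{7/8}P^{1/4}T^{3/4})$. Their analysis also covers the rectified regret $\sum_t(f_t(x_t^*)-f_t(x_t))^+$, which gives no credit for exceeding the optimum with infeasible decisions. Without constraints, the dependence on $P$ and $T$ can be improved to $P^{1/3}T^{2/3}$. We prove that a constraint rules out this improvement when only the budget $P$ is known. The minimax rate of rectified regret and violation is $\widetilde\Theta(P^{1/4}T^{3/4})$ for the square exponential kernel and for Mat\'ern kernels with $\nu\ge d$, with no factor of $\gamma_T$. For $\nu<d$ it is $\widetilde\Theta(P^{\nu/(3\nu+d)}T^{(2\nu+d)/(3\nu+d)})$. The lower bounds hold even with a known reward and a known strictly feasible decision. For the square exponential kernel we also determine the trade-off between the two metrics, and we show that knowledge of the local variation restores the rate $P^{1/3}T^{2/3}$. Finally, for $\nu\ge d$ we determine the minimax rate under every delay distribution. A fixed delay $m$ costs $\sqrt{PmT}$.
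\end{abstract}

\section{Introduction}
In stochastic continuum-armed bandit with constraints (SCBwC), a learner uses noisy evaluations to maximize an unknown reward $f_t$ subject to an unknown constraint $g_t\le0$. Both functions lie in a reproducing kernel Hilbert space (RKHS) and may change with time. In dose finding, for example, $f_t$ is the efficacy of a dose and $g_t$ is its excess toxicity in the current population. A mild dose for one patient does not make up for a toxic dose for another. For reasons of this kind, Guo, Zhu and Liu \cite{GZL} measure safety by the cumulative violation $\sum_t g_t^+(x_t)$.

The same reasoning applies to the reward. An infeasible decision can earn more than the best feasible one, and the signed regret lets this surplus pay for poor decisions in other rounds. The \emph{rectified regret} $\sum_t(f_t(x_t^*)-f_t(x_t))^+$ forbids this. The results of \cite{GZL} are stated for the signed regret. However, the proof of their Theorem~1 bounds the regret of each round by a non-negative estimation error, so the guarantees of their rectified pessimistic-optimistic learning framework (RPOL) are guarantees on the rectified regret.

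For a variation budget $P$, the bound in \cite[Theorem 4]{GZL} is $O(\gamma_T^{7/8}P^{1/4}T^{3/4})$, where $\gamma_T$ is the information gain. It comes from the sliding window analysis of \cite{ZS}, and the algorithm uses the variation inside the current window at every round. Without constraints, this rate is known to be loose and this input unnecessary: $\widetilde O(\gamma_T^{1/3}P^{1/3}T^{2/3})$ is achievable without it \cite{HLT}. One might expect the same for SCBwC.

In this paper, we show that the constrained problem is polynomially harder. A change of size $\epsilon$ in the reward costs $O(\epsilon)$ per round until it is noticed. A change of size $\epsilon$ in the constraint can make a much better region feasible, and then it costs $\Omega(1)$ per round. We turn this observation into lower bounds and give an algorithm that matches them.

\subsection{Main Contribution}
Let $\nu$ be the smoothness of the Mat\'ern kernel on $[0,1]^d$, with $\nu=\infty$ for the square exponential (SE) kernel, and let $\kappa=\max(1,d/\nu)$.

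\vspace{5pt}
\noindent{\bf Lower Bound}~We prove that a learner with violation $\epsilon T$ has rectified regret $\Omega(\min\{T,P\epsilon^{-2-\kappa}\})$ for small $\epsilon$ (Theorem~\ref{thm:lower}). The hard instances have a fixed reward and satisfy Slater's condition with a constant margin.

\vspace{5pt}
\noindent{\bf Algorithm Design}~We combine the decision rule of RPOL with a new learning strategy (RPOL-Replay, Theorem~\ref{thm:upper}). Learning a Mat\'ern function to accuracy $\epsilon$ takes about $\epsilon^{-2-d/\nu}$ rounds. To match the lower bound, however, a smooth change must be noticed in about $\epsilon^{-2}$ rounds, even while learning is in progress. RPOL-Replay achieves this by replaying small subsets of its past decisions at several spatial resolutions.

\vspace{5pt}
\noindent{\bf Theoretical Results}~The two theorems give the following rates, all tight up to logarithmic factors.
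\begin{itemize}[leftmargin=2em]
\item Under a non-stationary environment, the minimax rate is $T(P/T)^{1/(3+\kappa)}$ (Theorem~\ref{thm:rate} and Table~\ref{tab}). For $\nu\ge d$ this is $P^{1/4}T^{3/4}$, whatever the smoothness and the dimension.
\item For the SE kernel and a violation budget $V\ge P^{1/3}T^{2/3}$, the optimal rectified regret is $P^{1/3}T^{2/3}+PT^3/V^3$ (Theorem~\ref{thm:trade}).
\item With delayed feedback and $\nu\ge d$, the minimax rate is $\inf_m[(P/\rho_m)^{1/4}T^{3/4}+\sqrt{PmT}]$, capped at $T$. Here $\rho_m$ is the probability that a delay is at most $m$ (Theorem~\ref{thm:delay}).
\item If the local variation is revealed, as in \cite{GZL}, the minimax rate for the SE kernel is $P^{1/3}T^{2/3}$ (Theorem~\ref{thm:local}).
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Knowledge of drift & SE, or Mat\'ern with $\nu\ge d$ & Mat\'ern with $\nu<d$\\ \hline
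\cite{GZL} & Budget and local variation & $O(\gamma_T^{7/8}P^{1/4}T^{3/4})$ & $O(\gamma_T^{7/8}P^{1/4}T^{3/4})$\\ \hline
\cite{CS} (Mat\'ern, unconstrained) & Budget & $\Omega(P^{1/3}T^{2/3})$ & $\Omega\big(P^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big)$\\ \hline
Theorem~\ref{thm:rate} & Budget & $\widetilde\Theta(P^{1/4}T^{3/4})$ & $\widetilde\Theta\big(P^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}\big)$\\ \hline
\end{tabular}
\caption{Bounds on the larger of rectified regret and cumulative violation under RKHS variation.}
\label{tab}
\end{table}

\subsection{Related Work}
{\bf Bandits with Constraints}~Stationary kernelized bandits with constraints are studied in \cite{ZJ} with soft violation and in \cite{GZL,XJSJ} with cumulative violation. Regret without cancellation appears in \cite{EMP} for constrained MDPs and in \cite{CGS} for safe bandits. With drift, the closest works are \cite{GZL} and \cite{Deng}, which obtains the same order for soft violation under Slater's condition. In non-stationary constrained MDPs, \cite{DL} assumes either local variation budgets or strict feasibility. Two recent works use a fixed comparator. The bounds in \cite{Stradi} depend on the total distance of the constraints from a fixed reference. The work \cite{Agg} shows that regret and cumulative violation cannot both be polynomially sublinear when noisy constraints change arbitrarily. It also hides shifts of the constraint in the noise, but it has no variation budget.

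\vspace{3pt}
\noindent{\bf Non-stationary and Delayed Kernelized Bandits}~Without constraints, \cite{HLT,IT} improve on \cite{ZS}, and \cite{IT} is near-optimal for variation in the supremum norm. For RKHS variation, \cite{CS} proves the lower bound $\Omega(T(P/T)^{1/(2+\kappa)})$, where the threshold $\nu=d$ already appears. It is the strongest earlier lower bound that we know to apply to our problem. In stationary problems, delay contributes an additive term \cite{VDL,Vak}. We censor late feedback as in \cite{VDL,GZL}.

\vspace{3pt}
\noindent{\bf Techniques}~Our lower bound uses hidden intervals \cite{GM}, independent blocks \cite{BGZ}, and bump functions \cite{SBC} whose width is chosen as in \cite{CS}. The rectified decision and its self-bounding inequality are from \cite{GZL}. Random replay with restarts originates in \cite{AGO,CLLW} and is used for kernels in \cite{HLT}. Separate data sets for different accuracies go back to \cite{Auer}. Condition~\ref{cond} is in the spirit of the eluder dimension \cite{RVR}, and we verify it with local polynomials \cite{SJ} and barycentric spanners \cite{AK}. The main new step in the upper bound is Lemma~\ref{lem:track}, which chains over time scales and spatial resolutions together.

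\section{Problem Formulation}
The decision set is $\X=[0,1]^d$ and the horizon is $T\ge2$. The environment fixes $f_1,g_1,\dots,f_T,g_T$ in advance. In round $t$ the learner chooses $x_t\in\X$, possibly at random. This generates the observations
\[
o_t^f=f_t(x_t)+\eta_t^f,\qquad o_t^g=g_t(x_t)+\eta_t^g .
\]
We use $h$ for either of the symbols $f$ and $g$. The observation $o_t^h$ arrives, with its index, at the end of round $t+d_t^h$. The delays have a distribution $\mathcal D$ on $\{0,1,\dots\}\cup\{\infty\}$, and $\rho_m=\mathbb P(d_t^h\le m)$. Immediate feedback is the case $\rho_0=1$.

\vspace{3pt}
\noindent{\bf Kernel model}~The kernel is $k(x,x')=\int e^{i\langle\zeta,x-x'\rangle}\,\mu(d\zeta)$ for a probability measure $\mu$ on $\mathbb R^d$. For the SE kernel with length scale $u$, we have $\mu=\mathcal N(0,u^{-2}I)$. For the Mat\'ern kernel, $\mu$ has density proportional to $(2\nu/u^2+\|\zeta\|^2)^{-\nu-d/2}$. We write $\|\cdot\|_k$ for the RKHS norm and $\varphi(x)=k(x,\cdot)$. Since $\|\varphi(x)\|_k=1$, the RKHS norm dominates the supremum norm. We set
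\[
\theta=d/\nu\quad(\theta=0\text{ for SE}),\qquad \kappa=\max(1,\theta).
\]
Constants in asymptotic notation depend only on $k$ and $d$, and a tilde hides powers of $\log T$.

\begin{assumption}\label{as:f}
For all $t$, we have $\|f_t\|_k\le1$, $\|g_t\|_k\le1$ and $\min_x g_t(x)\le0$. For a budget $P\in[1,T]$, we have $\sum_{t<T}\|h_{t+1}-h_t\|_k\le P$ for $h\in\{f,g\}$.
\end{assumption}

\begin{assumption}\label{as:n}
All noises and delays are mutually independent and independent of the learner's randomization. The noises are centered and $1$-sub-Gaussian.
\end{assumption}

\noindent{\bf Rectified regret and cumulative violation}~Let $x_t^*$ maximize $f_t$ over $\{g_t\le0\}$, and define
\[
\mathcal R^+(T)=\sum_{t=1}^T\big(f_t(x_t^*)-f_t(x_t)\big)^+,\qquad \mathcal V(T)=\sum_{t=1}^T g_t^+(x_t).
\]
The learner knows $k$, $T$, $P$ and $\mathcal D$. Outside Section~\ref{sec:local}, it knows nothing else about the drift. For a given learner, $\Rw$ and $\Vw$ denote the suprema of $\E\mathcal R^+(T)$ and $\E\mathcal V(T)$ over all instances satisfying Assumptions~\ref{as:f} and~\ref{as:n}. The \emph{minimax rate} is the infimum of $\max\{\Rw,\Vw\}$ over learners.

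\section{Lower Bound for SCBwC}
In this section, we construct instances in which the rewarding region $\mathcal U=\{x\in\X:x(1)\le1/2\}$ is infeasible by a margin $\epsilon$, except during rare intervals. A learner that keeps playing in $\mathcal U$ accumulates violation, and a learner that stays away misses the intervals. Let $e_1=(1,0,\dots,0)$.

\begin{lemma}\label{lem:family}
There are constants $c_0,C_0>0$ such that, for every $\epsilon\in(0,c_0]$, there are functions $f,g^0,\psi_1,\dots,\psi_K$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\|f\|_k\le1$, $\|g^0\|_k\le1/2$ and $\|\psi_i\|_k\le\Psi\le1/2$.
\item $g^0\ge\epsilon$ on $\mathcal U$, $g^0(e_1)\le-c_0$, and $f\le0$ outside $\mathcal U$.
\item For each $i$, some point $a_i$ has $g^0(a_i)-\psi_i(a_i)<0$ and $f(a_i)\ge c_0$.
\item $\psi_i\ge0$ and $\sum_i\psi_i^2\le C_0\epsilon^2$ on $\X$.
\end{enumerate}
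One can take $K=1$ and $\Psi=C_0\epsilon$. For a Mat\'ern kernel, one can also take $K\ge c_0\epsilon^{-\theta}$ and $\Psi=1/2$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Take a family from Lemma~\ref{lem:family} and an integer $n\ge1$ with $4C_0\epsilon^2n\rho_{n-1}\le K$. Every learner with $\Vw\le\epsilon T/32$ has $\Rw\ge\frac{c_0}{32}\min\{T,Pn/\Psi\}$.
\end{lemma}

Here $n$ is the time for which a perturbation $\psi_i$ stays hidden, and the budget pays for about $P/\Psi$ perturbations. The two lemmas give the following theorem. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a constant $c\in(0,1)$ such that, for every delay distribution and every $\epsilon\in(0,c]$, every learner with $\Vw\le\epsilon T/32$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $\Rw\ge c\min\{T,\,P\epsilon^{-2-\kappa}\}$;
\item $\Rw\ge c\min\{T,\,Pn/\epsilon\}$ for every integer $n\ge1$ with $n\rho_{n-1}\le c\epsilon^{-2}$.
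\end{enumerate}
\end{theorem}

\begin{remark}
The proof uses standard Gaussian noise, one fixed reward function, and constraints with $g_t(e_1)\le-c_0$ for all $t$. Hence neither a known reward nor a known Slater point avoids the bound. The proof does use the rectifier in $\mathcal R^+$, and we do not claim the bound for the signed regret. Our upper bounds hold for both notions.
\end{remark}

\section{Rectified Learning with Replay}
In this section, we give an algorithm that matches Theorem~\ref{thm:lower}. It relies on one property of the kernel. Fix $\Lambda\ge1$. We say that a list $Z$ of points \emph{$\delta$-covers} $x$ if there are real weights $(a_z)_{z\in Z}$ with
\[
\sum_{z\in Z}|a_z|\le\Lambda,\qquad \Big\|\varphi(x)-\sum_{z\in Z}a_z\varphi(z)\Big\|_k\le\delta .
\]
The empty list $1$-covers every point. By the reproducing property, such weights satisfy
\begin{equation}\label{eq:cover}
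\Big|F(x)-\sum_{z\in Z}a_zF(z)\Big|\le\delta\|F\|_k\quad\text{for every $F$ in the RKHS}.
\end{equation}

\begin{condition}\label{cond}
There is $A\ge1$ such that, for every $\delta\in[1/T,1]$, a list in which no point is $\delta$-covered by its predecessors has length at most $A\delta^{-\theta}$.
\end{condition}

\begin{lemma}\label{lem:cover}
Mat\'ern kernels satisfy Condition~\ref{cond} with $\Lambda=O(1)$ and $A=O(\log T)$. The SE kernel satisfies it with $\Lambda=O(\log^dT)$ and $A=O(\log^{d+1}T)$.
\end{lemma}

\noindent{\bf Parameters}~The inputs are an accuracy $\epsilon$, a tolerance factor $\alpha$, and an integer $m\ge0$ with $\rho:=\rho_m>0$. Both $\epsilon$ and $\alpha$ are integer powers of two, and $1/T\le\epsilon\le\alpha\epsilon\le1$. Let $\mathcal L=\{1,1/2,1/4,\dots,\epsilon\}$ and
\[
J=\lceil\log_2T\rceil+1,\quad M=6AJ^2,\quad b=4M\ln(4JT^4),\quad \beta=12J\Lambda^2b,\quad Q=\frac1{\alpha\epsilon}.
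\]
Note that $|\mathcal L|\le J$. Fix a finite set $G\subset\X$ such that every $x\in\X$ has some $x'\in G$ with $\|\varphi(x)-\varphi(x')\|_k\le\epsilon^2$.

\vspace{3pt}
\noindent{\bf Probes and estimates}~Time is divided into epochs, and epochs into stages. Each stage has one decision $z\in G$, called its \emph{probe}. Probes of different stages are distinct objects even if their locations agree. In each round the learner plays a random probe of the current epoch. Let $p_t(z)$ be the conditional probability that probe $z$ is played in round $t$. It is zero before $z$ is chosen and after its epoch ends. For $\sigma\in\mathcal L$, an interval $I$ of rounds is \emph{$\sigma$-sampled for $z$} if
\[
p_s(z)\ge\frac1{M\rho\sigma^2|I|}\quad\text{for all }s\in I .
\]
On such an interval, we estimate the average $\bar h_I=|I|^{-1}\sum_{s\in I}h_s$ at $z$ by
\[
Y_I^h(z)=\frac1{|I|}\sum_{s\in I}\frac{\mathbb I\{z\text{ is played in round }s,\ d_s^h\le m\}}{\rho\,p_s(z)}\,o_s^h .
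\]
This estimate is available $m$ rounds after $I$ ends.

\vspace{0.1in}\hrule\vspace{0.1in}
\noindent{\bf RPOL-Replay for SCBwC}
\vspace{0.1in}\hrule\vspace{0.1in}
\noindent{\bf Initialization of an epoch:} create empty lists $Z_\omega$ and $\mathcal C_{\omega,\delta}$ for all $\omega,\delta\in\mathcal L$.

\vspace{3pt}
\noindent For each stage,
\begin{itemize}
\item {\bf Pessimistic-optimistic learning:} for $x\in G$, let $w(x)$ be the smallest $\omega\in\mathcal L$ such that $Z_\omega$ $\omega$-covers $x$. With weights $(a_z)$ of such a cover, set
\[
\hat f(x)=\sum_za_zy^f(z)+\beta w(x),\qquad \check g(x)=\sum_za_zy^g(z)-\alpha\beta w(x).
\]
\item {\bf Rectified decision:} choose the probe $z\in\argmax_{x\in G}\ \hat f(x)-Q\check g^+(x)$. Its \emph{width} $w_z$ is the present value of $w(z)$.
\item {\bf Model update:} if $w_z=\epsilon$, the stage lasts until the epoch ends. Otherwise let $\omega=w_z/2$. Immediately append $z$ to $Z_\omega$ and to every \emph{core} $\mathcal C_{\omega,\delta}$ that does not $\delta$-cover it. The stage then lasts $\tau_\omega+m$ rounds, where $\tau_\omega=\lceil1/(\rho\omega^2)\rceil$. At its end, store $y^h(z)=Y^h_{I_z}(z)$ for $h\in\{f,g\}$, where $I_z$ consists of the first $\tau_\omega$ rounds of the stage.
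\end{itemize}
In each round $t$,
\begin{itemize}
\item {\bf Replay:} choose one of three options uniformly at random.
\begin{enumerate}[label=(\arabic*)]
\item Play the current probe.
\item Draw $W$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$ and $s$ uniformly from $\{t-W,\dots,t-1\}$. Play the probe that was current in round $s$.
\item Draw $(\omega,\delta)$ uniformly from $\mathcal L^2$ and a uniform member of $\mathcal C_{\omega,\delta}$. Accept and play it with probability $(\epsilon/\omega)^2$.
\end{enumerate}
If $s$ precedes the epoch, the core is empty, or the member is rejected, play the current probe.
\item {\bf Restart test:} at the end of the round, consider all probes $z$ of the epoch, all $\sigma\in\mathcal L$, and all intervals $I,I'$ that end by round $t-m$ and are $\sigma$-sampled for $z$. If $|Y_I^h(z)-Y_{I'}^h(z)|>3b\sigma$ for some $h$, end the stage and the epoch.
\end{itemize}
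\vspace{0.05in}\hrule\vspace{0.1in}

The design has the following intuition. A change of RKHS norm $\Psi$ is determined, up to an error $\epsilon$, by its values on the cores with $\delta\approx\epsilon/\Psi$. These cores have about $(\Psi/\epsilon)^\theta$ points, so option (3) detects the change in about $(\Psi/\epsilon)^\theta\epsilon^{-2}$ rounds. Per unit of variation this is at most $\epsilon^{-2-\kappa}$, as in Theorem~\ref{thm:lower}. Option (2) protects against a brief change that corrupts a stored value and then disappears. A restart forces a long period of learning, but most of its rounds have small loss.

The analysis uses three lemmas, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, we have $|Y_I^h(z)-\bar h_I(z)|\le b\sigma$ for all probes $z$, all $\sigma\in\mathcal L$, both $h$, and all $I$ that are $\sigma$-sampled for $z$. We call this event $\mathcal E$.
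\end{lemma}

The next lemma shows that the stored values stay accurate, up to a drift term that the learner does not need to know. Let $\alpha_f=1$, $\alpha_g=\alpha$ and $\epsilon_h=\alpha_h\epsilon$. Define
\begin{gather*}
\var_t(W)=\sum_{s=\max(1,t-W)}^{t-1}\big(\|f_{s+1}-f_s\|_k+\|g_{s+1}-g_s\|_k\big),\\
W_\delta^h=\Big\lceil\frac{\delta^{-\theta}}{\rho\epsilon_h^2}\Big\rceil,\qquad
\Delta_t^h=2\sum_{\delta\in\mathcal L,\ \delta\ge\epsilon_h}\delta\,\var_t(m+W_\delta^h).
\end{gather*}

\begin{lemma}\label{lem:track}
Suppose that $\mathcal E$ holds. Let $z\in Z_\omega$ be a probe in the epoch of round $t$ whose stage was completed before round $t$. Then, for $h\in\{f,g\}$,
\[
|h_t(z)-y^h(z)|\le11J\Lambda b\,\alpha_h\omega+\Delta_t^h .
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $\tilde w_t$ be the width of the probe played in round $t$, and let
\[
S=\epsilon T+\frac{P}{\rho\,\epsilon^{2+\theta}}+\frac{Pm}{\epsilon^{\kappa}} .
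\]
Then $\E\sum_t\tilde w_t=O(AJS)$ and $\sum_t\Delta_t^h\le8JP\big(m+\rho^{-1}\epsilon_h^{-1-\kappa}\big)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:f} and~\ref{as:n}, RPOL-Replay satisfies
\[
\Rw=\widetilde O\Big(S+\frac{P}{\rho\,(\alpha\epsilon)^{2+\kappa}}\Big),\qquad \Vw=\widetilde O(\alpha S).
\]
\end{theorem}

The next three sections apply these results. Their proofs are in Appendix~\ref{app:rates}.

\section{Minimax Rate for SCBwC under Non-stationary Environment}
We first consider immediate feedback. Taking $\alpha=1$ and $\epsilon\approx(P/T)^{1/(3+\kappa)}$ makes Theorems~\ref{thm:lower} and~\ref{thm:upper} meet.

\begin{theorem}\label{thm:rate}
With immediate feedback, the minimax rate is
\[
\widetilde\Theta\big(T(P/T)^{1/(3+\kappa)}\big)=
\begin{cases}
\widetilde\Theta\big(P^{1/4}T^{3/4}\big)&\text{for SE and for Mat\'ern with }\nu\ge d,\\[2pt]
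\widetilde\Theta\big(P^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}\big)&\text{for Mat\'ern with }\nu<d.
\end{cases}
\]
The lower bound has no logarithmic loss.
\end{theorem}

For comparison, with the standard Mat\'ern estimate $\gamma_T=\widetilde O(T^{d/(2\nu+d)})$, the bound of \cite{GZL} is not sublinear for $\nu\le5d/4$, even when $P=1$. Increasing $\alpha$ trades violation for regret, and for the SE kernel it does so optimally.

\begin{theorem}\label{thm:trade}
Consider the SE kernel with immediate feedback, and let $P^{1/3}T^{2/3}\le V\le T$. Put
\[
R(V)=P^{1/3}T^{2/3}+PT^3/V^3 .
\]
Every learner with $\Vw\le V$ has $\Rw=\Omega(R(V))$. RPOL-Replay achieves $\Vw=\widetilde O(V)$ and $\Rw=\widetilde O(R(V))$.
\end{theorem}

The two metrics are not symmetric. Violation of the unconstrained order $P^{1/3}T^{2/3}$ forces linear rectified regret. Rectified regret of that order is attainable up to logarithms, at the price of violation $\widetilde\Theta(P^{2/9}T^{7/9})$.

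\section{Minimax Rate for SCBwC with Delayed Feedback}
Delay and drift are treated separately in \cite{GZL}. When both are present, each small change of the constraint can cost a constant per round for the whole duration of the delay. For a delay distribution $\mathcal D$, define
\[
\Phi=\min\Big\{T,\ \inf_{m\ge0}\Big[(P/\rho_m)^{1/4}T^{3/4}+\sqrt{PmT}\Big]\Big\},
\]
where $m$ ranges over integers and terms with $\rho_m=0$ are infinite.

\begin{theorem}\label{thm:delay}
For the SE kernel and for Mat\'ern kernels with $\nu\ge d$, the minimax rate is $\widetilde\Theta(\Phi)$, uniformly over delay distributions. The lower bound $\Omega(\Phi)$ holds for every $\nu$.
\end{theorem}

For a fixed delay $m\le T/P$, the rate is $P^{1/4}T^{3/4}+\sqrt{PmT}$. Thus a constant variation budget already replaces the additive delay term of the stationary problem by $\sqrt{mT}$. The algorithm uses $\mathcal D$ only through one pair $(m,\rho_m)$.

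\section{Minimax Rate for SCBwC with Known Local Variation}\label{sec:local}
The sliding window algorithm of \cite{GZL} widens its estimators by terms $\Gamma_t^f$ and $\Gamma_t^g$. They are known multiples of the variation in the window that ends at $t$. These sequences determine $\|f_t-f_{t-1}\|_k$ and $\|g_t-g_{t-1}\|_k$ recursively, before round $t$ is played. They would reveal the hidden intervals, so Theorem~\ref{thm:lower} does not apply to a learner that receives them. This input is worth a polynomial factor.

\begin{theorem}\label{thm:local}
Consider the SE kernel with immediate feedback. If the learner is told $\|f_t-f_{t-1}\|_k$ and $\|g_t-g_{t-1}\|_k$ before each round $t\ge2$, the minimax rate is $\widetilde\Theta(P^{1/3}T^{2/3})$.
\end{theorem}

\section{Conclusion}
We determined the minimax rate of rectified regret and cumulative violation in non-stationary SCBwC, up to logarithmic factors, for the SE kernel and all Mat\'ern kernels. For smooth kernels, the guarantee of \cite{GZL} can be obtained without the information gain and without the local variation, and its exponents are then optimal. For the SE kernel, the local variation allows exactly the improvement to $P^{1/3}T^{2/3}$. We have not determined the logarithmic factors, the whole trade-off curve for Mat\'ern kernels, or the cost of long delays when $\nu<d$.

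\newpage
\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:family}}
In both constructions, we first fix a small constant $c_1>0$ and then require $\epsilon$ to be sufficiently small.

\vspace{3pt}
\noindent{\bf SE kernel:} Let $\chi=k(0,\cdot)$ and $\chi_0=\min_\X\chi>0$. Expanding $k(x,x')=\chi(x)\chi(x')e^{\langle x,x'\rangle/u^2}$ in a power series shows that every polynomial multiple of $\chi$ is in the RKHS. Set
\[
f=c_1\big(\tfrac12-x(1)\big)\chi,\qquad g^0=\Big(\frac{\epsilon}{\chi_0}+c_1x(1)\big(\tfrac12-x(1)\big)\Big)\chi,\qquad \psi_1=\frac{2\epsilon}{\chi_0}\chi,\qquad a_1=0 .
\]
Properties (i) and (iv) hold for small $c_1$ and $\epsilon$, since $\|\psi_1\|_k=2\epsilon/\chi_0$. On $\mathcal U$ we have $g^0\ge\epsilon\chi/\chi_0\ge\epsilon$, and outside $\mathcal U$ we have $f<0$. Also $g^0(e_1)\le-c_1\chi_0/4$ once $\epsilon\le c_1\chi_0/4$. This gives (ii). Property (iii) holds because $g^0(0)-\psi_1(0)=-\epsilon/\chi_0$ and $f(0)=c_1/2$.

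\vspace{3pt}
\noindent{\bf Mat\'ern kernel:} We use the Fourier description of the RKHS \cite[Theorem 10.12]{Wen}. The squared RKHS norm of $F$ on $\mathbb R^d$ is a constant multiple of $\int|\widehat F(\zeta)|^2(2\nu/u^2+\|\zeta\|^2)^{\nu+d/2}d\zeta$. Restriction to $\X$ does not increase the norm. In particular, restrictions of smooth functions to $\X$ are in the RKHS.

Fix a smooth $\psi$ supported in $(-1/2,1/2)^d$ with $0\le\psi\le1=\psi(0)$. A change of variables in the integral gives $\|\psi((\cdot-a)/r)\|_k=O(r^{-\nu})$ for $r\le1$. Split $[0,1/4]^d$ into $K=N^d$ equal cubes with centers $a_i$, and set
\[
f=c_1\big(\tfrac12-x(1)\big),\qquad g^0=\epsilon-c_1\psi(x-e_1),\qquad \psi_i=2\epsilon\,\psi\big(4N(x-a_i)\big).
\]
Then $g^0=\epsilon$ on $\mathcal U$, $g^0(e_1)=\epsilon-c_1$, $g^0(a_i)-\psi_i(a_i)=-\epsilon$ and $f(a_i)\ge c_1/4$. The $\psi_i$ have disjoint supports, so $\sum_i\psi_i^2\le4\epsilon^2$. Finally, $\|\psi_i\|_k\le C_1\epsilon N^\nu$ for a constant $C_1$. The choices $N=1$ and $N=\lfloor(2C_1\epsilon)^{-1/\nu}\rfloor$ give the two families.

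\subsection{Proof of Lemma \ref{lem:hide}}
We may assume $n\le T$. Indeed, replacing a larger $n$ by $T$ preserves the hypothesis, and it does not change the conclusion because $P/\Psi\ge1$.

\vspace{3pt}
\noindent{\bf A random instance:} Let $f_t=f$ and let all noises be standard Gaussian. Form $L=\lfloor T/n\rfloor$ consecutive blocks of $n$ rounds. Let
\[
N=\lfloor P/(2\Psi)\rfloor\ge P/(4\Psi),\qquad q=\min\{1/2,\,N/(2L)\}.
\]
Each block receives an independent Bernoulli$(q)$ coin and an independent uniform label $i\in[K]$. Call a block \emph{open} if fewer than $N$ earlier coins equal one. By Markov's inequality, each block is open with probability at least $1/2$. In an open block whose coin equals one, let $g_t=g^0-\psi_i$. In all other rounds let $g_t=g^0$. At most $N$ blocks are perturbed, so the variation is at most $2N\Psi\le P$. By Lemma~\ref{lem:family}, every realization satisfies Assumption~\ref{as:f} and has $g_t(e_1)\le-c_0$.

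\vspace{3pt}
\noindent{\bf One block:} Fix a block $B$. Condition on the learner's random seed and on all coins, labels, noises and delays of earlier blocks, and suppose that $B$ is open. Let $\mathbb P_0$ be the conditional law when $B$ is unperturbed, and $\mathbb P_i$ the law when it is perturbed by $\psi_i$. Let $X$ be the fraction of rounds of $B$ with $x_t\in\mathcal U$.

The decisions in $B$ are determined by the delays of $B$, the reward noises of $B$, and the costs $o_s^g$ with $s\in B$ and $d_s^g\le n-1$. The other costs of $B$ arrive after $B$ ends. The delays and reward noises have the same law under every $\mathbb P_i$. For the joint laws of these variables, the chain rule and (iv) give
\[
\frac1K\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)
=\frac1{2K}\,\E_0\sum_{s\in B}\mathbb I\{d_s^g\le n-1\}\sum_{i=1}^K\psi_i(x_s)^2
\le\frac{C_0\epsilon^2n\rho_{n-1}}{2K}\le\frac18 .
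\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Therefore
\begin{equation}\label{eq:test}
\E_0X+\frac1K\sum_{i=1}^K\E_i[1-X]\ge\frac34 .
\end{equation}
By (ii), the conditional expected violation in $B$ is at least $(1-q)\epsilon n\E_0X\ge\epsilon n\E_0X/2$. In a perturbed block, each round outside $\mathcal U$ has regret at least $c_0$, by (ii) and (iii). All other terms of $\mathcal R^+$ are non-negative. So the conditional expected rectified regret in $B$ is at least $qc_0nK^{-1}\sum_i\E_i[1-X]$.

\vspace{3pt}
\noindent{\bf All blocks:} We insert these two bounds into \eqref{eq:test}, remove the conditioning, and sum over blocks. An average over instances is at most the supremum, so
\[
\frac{2\Vw}{\epsilon nL}+\frac{\Rw}{c_0qnL}\ge\frac38 .
\]
Since $nL\ge T/2$ and $\Vw\le\epsilon T/32$, the first term is at most $1/8$. Hence
\[
\Rw\ge\frac{c_0qnL}4=\frac{c_0}8\min\{nL,nN\}\ge\frac{c_0}{32}\min\{T,Pn/\Psi\}.
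\]

\subsection{Proving Theorem \ref{thm:lower}}
Part (b) is Lemma~\ref{lem:hide} for the family with $K=1$ and $\Psi=C_0\epsilon$. For part (a), use this family if $\theta\le1$ and the second family if $\theta>1$. In both cases $K/\Psi=\Omega(\epsilon^{-\kappa})$. For small $\epsilon$, the integer $n=\lfloor K/(4C_0\epsilon^2)\rfloor$ is at least $K/(8C_0\epsilon^2)$, and it satisfies the hypothesis of Lemma~\ref{lem:hide}. Then $Pn/\Psi=\Omega(P\epsilon^{-2-\kappa})$, as required.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:cover}}
We identify $\varphi(x)$ with $\zeta\mapsto e^{i\langle\zeta,x\rangle}$ in $L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. This preserves inner products. Fix a list in which no point is $\delta$-covered by its predecessors.

\vspace{3pt}
\noindent{\bf A determinant argument:} Let $D\ge1$ be an integer, and put $\Lambda=2D$ and $\xi=\delta/(2D+1)$. Suppose that, for all $x$ in a set $B\subset\X$, the vector $\varphi(x)$ is within distance $\xi$ of one subspace of dimension $D$. We claim that at most $D\log_2(1/\xi)$ points of the list lie in $B$.

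Let $\Pi$ be the orthogonal projection onto the subspace. We maintain a basis $v_1,\dots,v_D$ of it, starting from an orthonormal basis scaled by $\xi$. Each $v_j$ will be either an initial vector or $\Pi\varphi(z')$ for an earlier point $z'$. For the next point $z\in B$, write $\Pi\varphi(z)=\sum_ja_jv_j$.

Suppose that all $|a_j|\le2$. Drop the initial vectors from this sum and replace each $\Pi\varphi(z')$ by $\varphi(z')$. The result is within $(2D+1)\xi=\delta$ of $\varphi(z)$, and its weights have total absolute value at most $\Lambda$. So $z$ is $\delta$-covered by its predecessors, a contradiction.

Hence some $|a_j|>2$, and replacing $v_j$ by $\Pi\varphi(z)$ more than doubles the absolute determinant of the basis. This determinant starts at $\xi^D$. It never exceeds one, by Hadamard's inequality. The claim follows.

To find suitable subspaces, we use $|e^{iy}-\sum_{j<N}(iy)^j/j!|\le|y|^N/N!$ for real $y$. A subspace of dimension smaller than $D$ can always be enlarged.

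\vspace{3pt}
\noindent{\bf Mat\'ern kernel:} Let $N=\lfloor\nu\rfloor+1$ and $D=N^d$. On a cube with side $r$ and corner $x_0$, approximate $\varphi(x)$ by
\[
\mathbb I\{\|\zeta\|\le1/r\}\,e^{i\langle\zeta,x_0\rangle}\sum_{j<N}\frac{(i\langle\zeta,x-x_0\rangle)^j}{j!}.
\]
This is a polynomial in $x$ of degree less than $N$ with coefficients in $L^2(\mu;\mathbb C)$. Its values therefore lie in a subspace of dimension at most $D$. The density of $\mu$ is $O(\|\zeta\|^{-2\nu-d})$ and $N>\nu$, so the squared error is at most
\[
\int_{\|\zeta\|>1/r}d\mu+\int_{\|\zeta\|\le1/r}(\sqrt d\,r\|\zeta\|)^{2N}d\mu=O(r^{2\nu}).
\]
Thus $\X$ splits into $O(\delta^{-d/\nu})$ cubes to which the claim applies. Each contains $O(\log T)$ points of the list, because $\delta\ge1/T$.

\vspace{3pt}
\noindent{\bf SE kernel:} On all of $\X$, approximate $\varphi(x)$ by $\sum_{j<N}(i\langle\zeta,x\rangle)^j/j!$, and let $D=N^d$. By the formula for Gaussian moments, the squared error is at most
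\[
\frac{(d/u^2)^N(2N-1)!!}{(N!)^2}\le\frac{(2d/u^2)^N}{N!}.
\]
For some $N=O(\log T)$ this is at most $(T(2N^d+1))^{-2}\le\xi^2$. The claim with $B=\X$ completes the proof.

\subsection{Proof of Lemma \ref{lem:conc}}
Index probes by the first round of their stage, and set $p_s\equiv0$ for an index at which no stage starts. Fix an index, with probe $z$, and fix $I$, $\sigma$ and $h$. Let $\mathcal F_{s-1}$ be generated by all noises, delays and random choices of rounds before $s$. Then $q_s=\rho p_s(z)$ is $\mathcal F_{s-1}$-measurable, and so is the location of $z$ when $q_s>0$. Put $q_0=1/(M\sigma^2|I|)$. Let $X_s=0$ if $q_s<q_0$, and otherwise let
\[
X_s=q_s^{-1}\,\mathbb I\{z\text{ is played in round }s,\ d_s^h\le m\}\,o_s^h-h_s(z).
\]
Suppose that $q_s\ge q_0$ and $|\lambda|\le q_0/2$, and put $v=\lambda/q_s\in[-1/2,1/2]$. We use Assumption~\ref{as:n}, the bound $|h_s(z)|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. They give
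\[
\E\big[e^{\lambda(X_s+h_s(z))}\mid\mathcal F_{s-1}\big]\le1+q_s\big(e^{vh_s(z)+v^2/2}-1\big)\le1+q_s\big(vh_s(z)+3v^2\big)\le e^{\lambda h_s(z)+3\lambda^2/q_0}.
\]
So $\E[e^{\lambda X_s}\mid\mathcal F_{s-1}]\le e^{3\lambda^2/q_0}$ in all cases. Take $\lambda=\pm q_0\sigma/2$ and $\ell=\ln(4JT^4)$. By Chernoff's bound, with probability at least $1-2e^{-\ell}$,
\[
\Big|\frac1{|I|}\sum_{s\in I}X_s\Big|\le\frac{3|\lambda|}{q_0}+\frac{\ell}{|\lambda||I|}=\frac{3\sigma}2+2M\ell\sigma\le b\sigma .
\]
If $I$ is $\sigma$-sampled for $z$, the left side equals $|Y_I^h(z)-\bar h_I(z)|$. A union bound over at most $2JT^3$ choices proves the lemma.

\subsection{Proof of Lemma \ref{lem:track}}
Put $\sigma=\alpha_h\omega$ and $W_\delta=W_\delta^h$. On $I_z$, the probe $z$ is played with probability at least $1/3$, so $I_z$ is $\omega$-sampled for $z$. If $\sigma>1$, then $|h_t(z)-y^h(z)|\le2+b\omega\le3b\sigma$ and we are done. From now on $\sigma\le1$. Then $\sigma\in\mathcal L$, and $I_z$ is also $\sigma$-sampled for $z$.

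Let $t_0$ be the first round of the stage of $z$. Put $t_1=t-m-1$ and $n=t_1-t_0+1$. The stage was completed before round $t$, so $I_z\subset[t_0,t_1]$ and $n\ge\tau_\omega$. The test did not end the epoch in round $t-1$. Together with $\mathcal E$, this gives
\begin{equation}\label{eq:agree}
|\bar h_I(z')-Y^h_{I'}(z')|\le4b\sigma,\qquad|\bar h_I(z')-\bar h_{I'}(z')|\le5b\sigma
\end{equation}
for every probe $z'$ and all $I,I'\subset[t_0,t_1]$ that are $\sigma$-sampled for $z'$.

\vspace{3pt}
\noindent{\bf Step 1: the stored value agrees with a long recent window.} Let $I_*$ consist of the last $L=\lceil n/\alpha_h^2\rceil$ rounds of $[t_0,t_1]$. Let $W$ be the smallest power of two with $W\ge n$. Then $W<2n$ and $W\le2^{J-1}$. For a round $s\in[t_0,t_1]$ after $I_z$, we have $I_z\subset[s-W,s-1]$. Option (2) therefore gives
\[
p_s(z)\ge\frac{\tau_\omega}{6Jn}\ge\frac1{6J\rho\omega^2\alpha_h^2L}\ge\frac1{M\rho\sigma^2L}.
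\]
The same inequalities hold for $s\in I_z$, where $p_s(z)\ge1/3$. So $I_*$ is $\sigma$-sampled for $z$, and \eqref{eq:agree} gives
\begin{equation}\label{eq:long}
|\bar h_{I_*}(z)-y^h(z)|\le4b\sigma .
\end{equation}

\noindent{\bf Step 2: the cores compare shorter windows.} Fix $\delta\in\mathcal L$, and consider the core $\mathcal C_{\omega,\delta}$ just after its update at the start of round $t_0$. It $\delta$-covers $z$, since it either did so already or now contains $z$. By Condition~\ref{cond}, this core never has more than $A\delta^{-\theta}$ members. So, for each present member $z'$ and each $s\in[t_0,t_1]$, option (3) gives
\[
p_s(z')\ge\frac{\delta^\theta}{3AJ^2}\cdot\frac{\epsilon^2}{\omega^2}=\frac{\delta^\theta\epsilon_h^2}{3AJ^2\sigma^2}\ge\frac1{M\rho\sigma^2W_\delta}.
\]
Thus any intervals $I,I'\subset[t_0,t_1]$ of length at least $W_\delta$ are $\sigma$-sampled for all these members. We apply \eqref{eq:cover} to $F=\bar h_I-\bar h_{I'}$ and use \eqref{eq:agree} to obtain
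\begin{equation}\label{eq:link}
|\bar h_I(z)-\bar h_{I'}(z)|\le5\Lambda b\sigma+\delta\|\bar h_I-\bar h_{I'}\|_k .
\end{equation}

\noindent{\bf Step 3: chaining.} For $\delta\in\mathcal L$ with $\delta\ge\epsilon_h$, let $I_\delta$ consist of the last $\min(W_\delta,L)$ rounds of $[t_0,t_1]$. This gives a chain
\[
I_1\subset I_{1/2}\subset\dots\subset I_{\epsilon_h}\subset I_*
\]
with at most $J$ links. Let $I'_\delta$ be the successor of $I_\delta$. If $I'_\delta\ne I_\delta$, then $|I_\delta|=W_\delta$, so \eqref{eq:link} applies to this pair. If $I'_\delta=I_\delta$, then \eqref{eq:link} is trivial.

For $\delta>\epsilon_h$, both intervals lie in $[t-m-W_{\delta/2},t]$. The last term of \eqref{eq:link} is then at most $\delta\,\var_t(m+W_{\delta/2})$. For $\delta=\epsilon_h$, that term is at most $2\epsilon_h\le2\sigma$, by Assumption~\ref{as:f}. At the start of the chain, we have $|h_t(z)-\bar h_{I_1}(z)|\le\var_t(m+W_1)$. The variation terms add up to at most $\Delta_t^h$. Adding \eqref{eq:long}, we conclude that
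\[
|h_t(z)-y^h(z)|\le\Delta_t^h+5J\Lambda b\sigma+2\sigma+4b\sigma\le\Delta_t^h+11J\Lambda b\sigma .
\]

\subsection{Proof of Lemma \ref{lem:sum}}
{\bf Widths:} Suppose that $\mathcal E$ holds and the test ends an epoch. Then $|\bar h_I(z)-\bar h_{I'}(z)|>b\sigma\ge\epsilon$ for two intervals inside that epoch. So the variation of $f$ or of $g$ inside the epoch exceeds $\epsilon$. Hence there are at most $1+2P/\epsilon\le3P/\epsilon$ epochs.

Let $w_t$ be the width of the current probe in round $t$. By the minimality of $w(z)$, a probe appended to $Z_\omega$ is not $\omega$-covered by its predecessors. Condition~\ref{cond} gives $|Z_\omega|\le A\omega^{-\theta}$. In one epoch, the stages of width larger than $\epsilon$ therefore contribute at most
\[
\sum_{\omega\in\mathcal L}A\omega^{-\theta}\cdot2\omega\Big(\frac2{\rho\omega^2}+m\Big)\le4AJ\big(\rho^{-1}\epsilon^{-1-\theta}+m\epsilon^{1-\kappa}\big)
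\]
to $\sum_tw_t$. Here we used $\omega^{1-\theta}\le\epsilon^{1-\kappa}$ for $\omega\in[\epsilon,1]$. The stages of width $\epsilon$ contribute at most $\epsilon T$ in total. So $\sum_tw_t\le12AJS$ on $\mathcal E$. Since always $w_t\le1$, we get $\E\sum_tw_t\le12AJS+1$.

A member of $\mathcal C_{\omega,\delta}$ has width $2\omega$ and is accepted with probability $(\epsilon/\omega)^2$. With $w_s=0$ for $s\le0$, the replay rule gives
\[
\E[\tilde w_t\mid\mathcal F_{t-1}]\le w_t+\frac1J\sum_{j=0}^{J-1}2^{-j}\sum_{s=t-2^j}^{t-1}w_s+2\epsilon .
\]
Summing over $t$ yields $\E\sum_t\tilde w_t\le2\E\sum_tw_t+2\epsilon T=O(AJS)$.

\vspace{3pt}
\noindent{\bf Drift terms:} Each increment appears in $\var_t(W)$ for at most $W$ values of $t$. So $\sum_t\var_t(W)\le2PW$, and
\[
\sum_t\Delta_t^h\le4P\sum_{\delta\in\mathcal L,\ \delta\ge\epsilon_h}\Big(\delta m+\frac{2\delta^{1-\theta}}{\rho\epsilon_h^2}\Big)\le8Pm+8JP\rho^{-1}\epsilon_h^{-1-\kappa}.
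\]

\subsection{Proving Theorem \ref{thm:upper}}\label{app:final}
Suppose that $\mathcal E$ holds, and let $z$ be the probe played in round $t$. Let $\hat f$, $\check g$ and $w$ be the functions computed when $z$ was chosen, so that $w(z)=\tilde w_t\ge\epsilon$. These functions use only values stored in earlier stages of the same epoch. Lemma~\ref{lem:track} therefore applies to these values \emph{at round $t$}, even if $z$ is being replayed. With $D^h=\Lambda\Delta_t^h$, that lemma and \eqref{eq:cover} give
\[
\Big|h_t(x)-\sum_{z'}a_{z'}y^h(z')\Big|\le w(x)+11J\Lambda^2b\,\alpha_hw(x)+D^h\le\alpha_h\beta w(x)+D^h
\]
for all $x\in G$. Hence
\begin{align}
-D^f\le\hat f(x)-f_t(x)&\le2\beta w(x)+D^f,\label{eq:cf}\\
-D^g\le g_t(x)-\check g(x)&\le2\alpha\beta w(x)+D^g.\label{eq:cg}
\end{align}

\noindent{\bf Self-bounding property:} Choose $x'\in G$ with $\|\varphi(x')-\varphi(x_t^*)\|_k\le\epsilon^2$. By \eqref{eq:cf} and \eqref{eq:cg},
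\[
\hat f(x')\ge f_t(x_t^*)-\epsilon^2-D^f,\qquad\check g^+(x')\le\epsilon^2+D^g .
\]
The choice of $z$ gives $\hat f(z)-Q\check g^+(z)\ge\hat f(x')-Q\check g^+(x')$. We apply \eqref{eq:cf} at $z$ and use $(1+Q)\epsilon^2\le2\epsilon\le2\beta\tilde w_t$. This yields
\begin{equation}\label{eq:self}
f_t(x_t^*)-f_t(z)+Q\check g^+(z)\le4\beta\tilde w_t+2D^f+QD^g .
\end{equation}

\noindent{\bf Regret bound:} The right side of \eqref{eq:self} is non-negative, so it bounds $(f_t(x_t^*)-f_t(z))^+$. We sum over $t$ and apply Lemma~\ref{lem:sum}. Since $1+\kappa\le2+\theta$ and $\epsilon_h\ge\epsilon$, we have $\sum_t\Delta_t^h\le8JS$ for both $h$. Moreover,
\[
Q\sum_t\Delta_t^g\le8J\Big(\frac{Pm}{\alpha\epsilon}+\frac P{\rho(\alpha\epsilon)^{2+\kappa}}\Big)\le8J\Big(S+\frac P{\rho(\alpha\epsilon)^{2+\kappa}}\Big).
\]
The complement of $\mathcal E$ contributes at most $2$ to $\E\mathcal R^+(T)$. By Lemma~\ref{lem:cover}, $A$, $\Lambda$ and $\beta$ are bounded by powers of $\log T$. The regret bound follows.

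\vspace{3pt}
\noindent{\bf Violation bound:} We have $f_t(z)-f_t(x_t^*)\le2$ and $1/Q=\alpha\epsilon\le1$. So \eqref{eq:self} gives $\check g^+(z)\le2\alpha\epsilon+4\beta\tilde w_t+2D^f+D^g$. By \eqref{eq:cg},
\[
g_t^+(z)\le\check g^+(z)+2\alpha\beta\tilde w_t+D^g\le8\alpha\beta\tilde w_t+2D^f+2D^g .
\]
Summing as before gives $\E\mathcal V(T)=\widetilde O(\alpha S)$.

\section{Proofs of Theorems \ref{thm:rate}--\ref{thm:local}}\label{app:rates}
Throughout, $\epsilon\approx y$ means that $\epsilon$ is the smallest integer power of two with $\epsilon\ge y$. We need the standard unconstrained lower bound of \cite{BGZ}, in a form that still holds when the local variation is revealed.

\begin{lemma}\label{lem:unc}
Every learner has $\Rw=\Omega(P^{1/3}T^{2/3})$, even with the additional information of Theorem~\ref{thm:local}.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:unc}}
Let $g_t=0$ and let the noise be standard Gaussian. Put $F=(\varphi(0)-\varphi(e_1))/2$. Then $\|F\|_k\le1$ and $F(0)=-F(e_1)=:c_2>0$. Use blocks of length $n=1+\lceil(T/P)^{2/3}\rceil$, the last one possibly shorter, and let $\epsilon=1/(4\sqrt n)$. Set $f_t=0$ in the first round of each block. In its other rounds set $f_t=\pm\epsilon F$, with one independent uniform sign per block.

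The variation is at most $2\epsilon\lceil T/n\rceil\le P/2+1/2\le P$. The norms of the increments do not depend on the signs. Given the earlier blocks, the two signs of a block induce laws with divergence at most $2n\epsilon^2=1/8$. Their total variation distance is therefore at most $1/4$. In a round with $f_t\ne0$, the regrets of any decision under the two signs are non-negative and add up to at least $2c_2\epsilon$. So the expected regret of that round is at least $3c_2\epsilon/4$. There are at least $\lfloor T/2\rfloor$ such rounds, and $\epsilon=\Omega((P/T)^{1/3})$.

\subsection{Proving Theorem \ref{thm:rate}}
Let $y=(P/T)^{1/(3+\kappa)}\in[1/T,1]$, so that $Py^{-2-\kappa}=yT$. Apply Theorem~\ref{thm:lower}(a) with $\epsilon=cy$. Every learner has either $\Vw>cyT/32$ or $\Rw\ge cyT$. For the upper bound, apply Theorem~\ref{thm:upper} with $m=0$, $\rho=1$, $\alpha=1$ and $\epsilon\approx y$. Since $\theta\le\kappa$, both bounds are $\widetilde O(\epsilon T+P\epsilon^{-2-\kappa})=\widetilde O(yT)$.

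\subsection{Proving Theorem \ref{thm:trade}}
Here $\theta=0$ and $\kappa=1$. Lemma~\ref{lem:unc} gives the first term of the lower bound. If $32V/T\le c$, Theorem~\ref{thm:lower}(a) with $\epsilon=32V/T$ gives the second term, because $PT^3/V^3\le T$. Otherwise the second term is $O(P)$, which is dominated by the first.

For the upper bound, take $m=0$, $\rho=1$, $\epsilon\approx(P/T)^{1/3}$ and $\alpha\epsilon\approx V/T$. Then $\alpha\ge1$ and $S=O(\epsilon T)$. Theorem~\ref{thm:upper} gives $\Vw=\widetilde O(\alpha\epsilon T)=\widetilde O(V)$ and $\Rw=\widetilde O(R(V))$.

\subsection{Proving Theorem \ref{thm:delay}}
{\bf Upper bound:} Here $\kappa=1$. Fix $m$ with $\rho_m>0$, and let $y=(P/(\rho_mT))^{1/4}+\sqrt{Pm/T}$. If $y\le1$, Theorem~\ref{thm:upper} with $\alpha=1$ and $\epsilon\approx y$ bounds both metrics by
\[
\widetilde O\Big(\epsilon T+\frac P{\rho_m\epsilon^3}+\frac{Pm}\epsilon\Big)=\widetilde O(yT).
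\]
Both metrics are always at most $2T$. Optimizing over $m$ gives $\widetilde O(\Phi)$.

\vspace{3pt}
\noindent{\bf Lower bound:} Let $n=\lceil\Phi^2/(4PT)\rceil$. Since $\Phi\ge P^{1/4}T^{3/4}\ge\sqrt{PT}$, we have $n\le2\Phi^2/(PT)$. For $m=n-1$ we have $\sqrt{PmT}\le\Phi/2$. The definition of $\Phi$ then forces $(P/\rho_{n-1})^{1/4}T^{3/4}\ge\Phi/2$. Hence
\[
\rho_{n-1}\le16PT^3/\Phi^4,\qquad n\rho_{n-1}\le32T^2/\Phi^2 .
\]
Put $\epsilon=c\Phi/(6T)\le c$. Then $n\rho_{n-1}\le c\epsilon^{-2}$ and $Pn/\epsilon\ge\Phi$. By Theorem~\ref{thm:lower}(b), every learner has either $\Vw>c\Phi/192$ or $\Rw\ge c\Phi$.

\subsection{Proving Theorem \ref{thm:local}}
The lower bound is Lemma~\ref{lem:unc}. For the upper bound, run RPOL-Replay with $m=0$, $\rho=1$, $\alpha=1$ and $\epsilon\approx(P/T)^{1/3}$, and replace the restart test by the following rule. If the current epoch began in round $t_0$, start a new epoch before playing round $t$ whenever $\var_t(t-t_0)>\epsilon$. The learner can evaluate this rule from the revealed increments.

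Different restarts use disjoint sets of increments, so there are at most $1+2P/\epsilon$ epochs. Lemmas~\ref{lem:conc} and~\ref{lem:sum} therefore remain valid. Within an epoch, $\|h_s-h_t\|_k\le\epsilon$ for all $s$ and $t$. On $\mathcal E$, every stored value of a probe $z\in Z_\omega$ thus satisfies $|h_t(z)-y^h(z)|\le b\omega+\epsilon\le2b\omega$ throughout its epoch. This is the conclusion of Lemma~\ref{lem:track} with $\Delta_t^h$ replaced by zero. The argument of Appendix~\ref{app:final} with $D^f=D^g=0$ now bounds both metrics by $\widetilde O(S)=\widetilde O(P^{1/3}T^{2/3})$.

\end{document}
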